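# On the optimal complexity of finding stationary points of quasi-convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Normalized gradient descent and its stochastic version (SNGD) were designed for quasi-convex problems. Nevertheless, their known guarantees for finding an $\epsilon$-stationary point of a smooth quasi-convex function are those of general non-convex optimization: $\mathcal O(\epsilon^{-2})$ exact gradients or $\mathcal O(\epsilon^{-4})$ stochastic gradients. We determine the optimal dimension-free complexity in both settings, up to logarithmic factors. It is $\epsilon^{-8/5}$ with exact values and gradients, and $\epsilon^{-(3+\sqrt{17})/2}\approx\epsilon^{-3.56}$ with stochastic gradients of bounded variance. The upper bounds come from a stagewise method that starts with large normalized steps. The lower bounds hold for all randomized algorithms.

**Keywords** quasi-convex problems, stochastic normalized gradient descent, computation complexity, lower bounds

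## 1 Introduction

We consider the problem

$$\min_{w\in\mathbb R^d}F(w),\tag{1}$$

where $F$ is smooth. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla F(w)\|\le\epsilon$. Given a mini-batch gradient $g_t$, SNGD takes the step

$$w_{t+1}=w_t-\alpha\, g_t/\|g_t\|.$$

Normalization is natural when $F$ is quasi-convex, because the direction of the gradient then separates $w_t$ from all better points [2, 3].

Zhao, Xie and Li [1] proved that SNGD finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-2})$ iterations and $\mathcal O(\epsilon^{-4})$ stochastic gradients. They observed that this improves on the $\mathcal O(\epsilon^{-8})$ bound implied by the quasi-convex analysis in [3]. Their proof, however, does not use quasi-convexity. This raises the question of how much convex sublevel sets actually help.

Table 1 gives the answer. Quasi-convexity lowers both exponents, but not to their convex values.

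**Table 1** Optimal number of queries, up to logarithms, for fixed smoothness, initial gap and variance.

| Class | Exact oracle | Stochastic gradients |
|---|---|---|
| Convex [5, 7] | $\epsilon^{-1}$ | $\epsilon^{-2}$ |
| **Quasi-convex (this paper)** | $\epsilon^{-8/5}$ | $\epsilon^{-(3+\sqrt{17})/2}$ |
| Non-convex [4, 6] | $\epsilon^{-2}$ | $\epsilon^{-4}$ |

Our contributions are the following.

- We give a randomized method, stagewise pull-back descent (S-PBD), that attains both rates (Theorem 1). It needs no growth condition, no Lipschitz Hessian and no smoothness of individual samples.
- We construct quasi-convex functions on which no algorithm can improve either exponent (Theorem 2).
- We obtain matching bounds as well when the distance to a minimizer is bounded instead of the initial gap.

## 2 Preliminary and related work

### 2.1 Preliminary

The norm is Euclidean, $B(x,r)$ is a closed ball, and $\Pi_Q$ is the projection onto $Q$. We write $K_c=\{w:F(w)\le c\}$.

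**Definition 1.** $F$ is $L$-smooth if $\nabla F$ is $L$-Lipschitz.

**Definition 2.** $F$ is quasi-convex if every $K_c$ is convex. For differentiable $F$, this implies

$$F(w)\le F(x)\ \Longrightarrow\ \langle\nabla F(x),w-x\rangle\le0.\tag{2}$$

**Assumption 1.** $F$ is $L$-smooth and quasi-convex. The initial point $w_0$ satisfies one of the following.

(a) $F(w_0)-\inf F\le\Delta$. In this case, put $\kappa=L\Delta/\epsilon^2$.

(b) $F$ has a minimizer in $B(w_0,R_0)$. In this case, put $\kappa=LR_0/\epsilon$.

In the *exact model*, a query at $w$ returns $F(w)$ and $\nabla F(w)$. In the *noisy model*, it returns only a fresh random vector $g$ with $\mathrm Eg=\nabla F(w)$ and $\mathrm E\|g-\nabla F(w)\|^2\le\sigma^2$. The problem parameters are known. The notation $\tilde{\mathcal O}$ hides powers of $\log\kappa$.

Each model has a pair of exponents:

$$(\nu,\theta)=\Big(\frac45,\frac23\Big)\ \text{(exact)},\qquad \nu=\frac{\sqrt{17}-1}4,\ \ \theta=1-\frac\nu2\ \text{(noisy)}.$$

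Both pairs satisfy $1/2<\theta\le2/3$ and

$$1-\frac\nu2-\frac\theta2=\nu(1-\theta)>\frac14.\tag{3}$$

### 2.2 Related work

Nesterov [2] and Hazan, Levy and Shalev-Shwartz [3] bounded the function-value error of normalized methods on quasi-convex problems. Stationarity bounds for SNGD appear in [1, 8]. They are optimal for general non-convex functions [4, 6]. Faster rates are known under convexity [5, 7] or higher-order smoothness (see [9]), and function values can be accelerated under quasar-convexity [10]. Quasi-convexity implies none of these conditions. We know of no published bound, upper or lower, that separates it from the convex and non-convex cases in Table 1.

Several of our tools come from earlier work.

- Lemma 1 combines anytime averaging [11], sampling along the trajectory [12] and the extragradient inequality [13].
- The line search in Lemma 2 follows [10].
- The level certificates in Algorithm 1 resemble those of level bundle methods [14]. The halving step in Algorithm 2 resembles the one-dimensional search in [15].
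- The lower bound uses the smoothing of a maximum [16], random rotations [4, 17] and Bernoulli hiding of a new coordinate [6].

## 3 Pulling a point into a convex set

In Sections 3 and 4, we replace $F$ by $L\epsilon^{-2}F(\epsilon w/L)$, so that $L=\epsilon=1$. This preserves $\kappa$ and turns $\sigma$ into $\sigma/\epsilon$. We may assume that $\kappa$ exceeds a large absolute constant. Put $\ell=\lceil20\log_2\kappa\rceil$. In the exact model, put $\sigma=0$ and $V=1$. In the noisy model, put $V=\sigma^2+\kappa$.

We use three conventions.

*Magnitudes.* All points lie within $\tilde{\mathcal O}(\kappa)$ of $w_0$, as verified in Theorem 1. Gradient norms are therefore at most $\kappa^2$, and differences of function values are at most $\kappa^4$. All requested accuracies lie between $1/\kappa$ and $\mathcal O(\kappa)$.

*Estimates.* The median-of-means technique [18] estimates a gradient to accuracy $\zeta\le1$ with $\tilde{\mathcal O}(V/\zeta^2)$ queries. If $\|y-x\|\le r$, averaging $\langle g,y-x\rangle$ over $N$ equally spaced points of $[x,y]$ estimates $F(y)-F(x)$ with bias at most $r^2/N$ and variance at most $\sigma^2r^2/N$. After taking a median, accuracy $\zeta$ thus costs $\tilde{\mathcal O}(1+Vr^2/\zeta^2)$ noisy queries. In the exact model, each estimate costs at most two queries.

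*Faults.* Each estimate and each subroutine of this section is correct with conditional probability at least $1-2^{-\ell}$. We analyze the run in which faulty outputs are replaced by correct ones, and take a union bound at the end.

The first lemma moves a point into a convex set while raising its value almost no more than necessary.

**Lemma 1.** Let $Q$ be nonempty, compact and convex. Suppose $\operatorname{diam}Q\le r$ and $\operatorname{diam}(Q\cup\{x\})\le r'$. There is a procedure $\mathrm{Pull}(x,Q,\zeta)$ that returns $y\in Q$ with

$$F(y)\le\max\{F(x),\min_QF\}+\zeta.$$

It uses $\tilde{\mathcal O}(1+(rr'/\zeta)^{2/3})$ queries in the exact model, and $\tilde{\mathcal O}(Vr^2/\zeta^2)$ more in the noisy model.

*Proof.* Fix $N$ and put $\tau=\ell/N$, $v=\sigma+\tau r'$ and $\alpha=r/(v\sqrt N)$. Start from $x(0)=x$ and any $\hat z_0\in Q$. For $k=1,\dots,N$:

1. Query a gradient $h_k$ at $x(k-1)$, and set $z_k=\Pi_Q(\hat z_{k-1}-\alpha h_k)$.
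2. Extend the path over $[k-1,k]$ by $\dot x(t)=\tau(z_k-x(t))$.
3. Query a gradient $g_k$ at $x(t_k)$, where $t_k$ is uniform in $[k-1,k]$, and set $\hat z_k=\Pi_Q(\hat z_{k-1}-\alpha g_k)$.

The path stays in the convex hull of $Q\cup\{x\}$ and has speed at most $\tau r'$. Moreover, $\operatorname{dist}(x(N),Q)\le e^{-\ell}r'$.

Let $w$ minimize $F$ on $Q$. Let $t_0$ be the last time at which $F(x(t))\le\max\{F(x),F(w)\}$. After $t_0$, (2) gives

$$\frac{\mathrm d}{\mathrm dt}F(x(t))\le\tau\langle\nabla F(x(t)),z_k-w\rangle.\tag{4}$$

We bound the integral of this inner product over $[t_0,N]$ in three parts.

First, the optimality conditions of the two projections give the extragradient inequality

$$\langle g_k,z_k-w\rangle\le\frac{\|\hat z_{k-1}-w\|^2-\|\hat z_k-w\|^2}{2\alpha}+\frac\alpha2\|g_k-h_k\|^2.$$

Its sum over any range of consecutive $k$ is at most $r^2/(2\alpha)+\frac\alpha2\sum_{k=1}^N\|g_k-h_k\|^2$. This bound has expectation $\mathcal O(rv\sqrt N)$.

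Second, put $\bar g_k=\int_{k-1}^k\nabla F(x(t))\,\mathrm dt$. The terms $\langle\bar g_k-g_k,z_k-w\rangle$ are martingale differences of variance at most $r^2v^2$. By Doob's inequality, their largest absolute sum over a range also has expectation $\mathcal O(rv\sqrt N)$.

Third, the projection defining $z_k$ gives $\langle h_k,z_k-w\rangle\le r^2/\alpha$. The incomplete step containing $t_0$ therefore contributes at most

$$r^2/\alpha+\tau rr'+r\max_k\|h_k-\nabla F(x(k-1))\|,$$

which again has expectation $\mathcal O(rv\sqrt N)$.

By (4), the positive part of $F(x(N))-\max\{F(x),F(w)\}$ has expectation

$$\mathcal O(\tau rv\sqrt N)=\mathcal O\big(\ell\sigma rN^{-1/2}+\ell^2rr'N^{-3/2}\big).$$

For $N$ of the stated order, this is at most $\zeta/8$. By Markov's inequality, $\Pi_Qx(N)$ then has accuracy $\zeta/2$ with probability at least $1/2$. Repeat $\mathcal O(\ell)$ times, compare every output with the first to accuracy $\zeta/4$, and return the best. ∎

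The next lemma is a decision version, which is faster in the exact model.

**Lemma 2.** Let $Q$ be compact and convex, $\operatorname{diam}(Q\cup\{x\})\le r$, and $s\ge1$. There is a procedure $\mathrm{Test}(x,Q,s)$ with two possible outcomes.

- *Accept:* it returns $y\in Q$ with $F(y)\le F(x)+s$.
- *Reject:* it returns $x'$ with $F(x')\le F(x)$, $F(x')<\min_QF$ and $\operatorname{dist}(x',Q)\le\operatorname{dist}(x,Q)$.

It uses $\tilde{\mathcal O}(1+r/\sqrt s)$ exact queries or $\tilde{\mathcal O}(1+Vr^2/s^2)$ noisy queries.

*Proof.* If $Q$ is empty, reject with $x'=x$.

*Noisy model.* Compute $y=\mathrm{Pull}(x,Q,s/2)$ and estimate $F(y)-F(x)$ to accuracy $s/4$. Accept if the estimate is at most $3s/4$. Otherwise $F(y)>F(x)+s/2$, so $\min_QF>F(x)$ and we reject with $x'=x$. The cost follows from $(r^2/s)^{2/3}\le1+r^2/s$ and $s=\mathcal O(V)$.

*Exact model.* Let $x_{\rm in}$ be the input and put $\tau=\min\{1/2,\sqrt s/r\}$. We run phases with budgets $D=s,2s,4s,\dots$. Each phase starts from a point $x_0$ with $F(x_0)+D\le F(x_{\rm in})+s$. It initializes $x=x_0$, $z=\Pi_Qx_0$, $T=0$ and $\eta=D/(2\ell)$. It then makes at most $N=\lceil8\ell/\tau\rceil$ iterations.

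An iteration considers

$$y(t)=z+e^{-t}(x-z),\qquad\varphi(t)=F(y(t))-\eta t,\qquad0\le t\le\ell-T.$$

If $\varphi(\ell-T)\le\varphi(0)$, accept with $\Pi_Qy(\ell-T)$. Otherwise bisect, maintaining $t_1<t_2$ with $\varphi(t_1)\le\varphi(0)$ and $\varphi(t_1)<\varphi(t_2)$. The derivative $\varphi'$ is $\kappa^{\mathcal O(1)}$-Lipschitz, so $\varphi'(t_1)\ge-\eta/2$ after $\mathcal O(\ell)$ halvings. Thus $y=y(t_1)$ and $g=\nabla F(y)$ satisfy

$$F(y)\le F(x)+\eta t_1,\qquad\langle g,z-y\rangle\ge\eta/2.\tag{5}$$

Add $t_1$ to $T$, and set $z^+=\Pi_Q(z-g/\tau)$ and $x^+=y+\tau(z^+-z)$. Smoothness and the optimality of $z^+$ give, for every $w\in Q$,

$$F(x^+)\le F(y)+\tau\langle g,w-z\rangle+\frac{\tau^2}2\big(\|z-w\|^2-\|z^+-w\|^2\big).\tag{6}$$

Write $x=\tau z+(1-\tau)\tilde x$. The line search contracts $\tilde x$ towards $z$ by the factor $e^{-t_1}$, and the second update leaves $\tilde x$ fixed. Hence

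$$\operatorname{dist}(x,Q)\le(1-\tau)\operatorname{dist}(\tilde x,Q)\le e^{-T}\operatorname{dist}(x_0,Q),$$

and the same bound holds for the points $y$. Taking $w=z$ in (6) shows that $F(x)\le F(x_0)+\eta T$ throughout. An accepted point therefore has value at most $F(x_0)+D$, as required.

Suppose that the phase ends without accepting. If every $y$ had $F(y)\ge\min_QF$, then (2), (5) and (6), with $w$ a minimizer on $Q$, give at the end

$$F(x)\le F(x_0)+\eta\ell+\tau^2r^2/2-N\tau\eta/2\le F(x_0)-D.$$

So if $F(x)>F(x_0)-D$, we may reject with the best of $x_{\rm in}$ and the points $y$. Otherwise the next phase starts from $x$. There are $\mathcal O(\ell)$ phases. ∎

## 4 Stagewise pull-back descent

The operation $\mathrm{Check}(w)$ estimates $\nabla F(w)$ to accuracy $1/4$. If the estimate has norm at most $3/4$, the whole method *halts* and outputs $w$, which is then 1-stationary. Otherwise Check returns the estimate. It always halts when $\|\nabla F(w)\|\le1/2$.

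S-PBD consists of two procedures that call each other.

- $\mathrm{Descend}(x_0,S)$, for $S\ge1$, halts or returns $y\in B(x_0,8S)$ with $F(y)\le F(x_0)-S$.
- $\mathrm{Undercut}(x_0,R)$ looks for a point that is better than every point of $B(x_0,R)$.

Undercut begins with large normalized steps and picks a random iterate. The tangent hyperplane of the sublevel set there probably passes close to the best point of the ball. We bend this hyperplane slightly and treat it as a wall. Each stage descends a little and then tries to pull the result back to the wall. If this fails, the wall can be advanced. If it succeeds, then $F$ is steep near the wall, and a reflection multiplies the progress.

---

**Algorithm 1** $\mathrm{Undercut}(x_0,R)$, for $R>8\ell^9$

1. Put $s=R^\theta$, $n=\lceil\ell^4R^\nu\rceil$, $W=R/\sqrt n$, $\lambda=W/R^2$ and $v_0=x_0$.
2. For $j=0,\dots,n-1$: compute $\hat g_j=\mathrm{Check}(v_j)$, draw a fresh mini-batch gradient $g_j$ of variance at most 1, and set $v_{j+1}=\Pi_{B(x_0,R)}(v_j-Wg_j/\|\hat g_j\|)$.
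3. Choose $p_0$ uniformly from $v_0,\dots,v_{n-1}$. Estimate $\nabla F(p_0)$ to accuracy $1/(4\sqrt n)$, and let $\hat u$ be the normalized estimate. Define $\psi(w)=\langle\hat u,p_0-w\rangle+\frac\lambda2\|w-p_0\|^2$. Set $p=p_0$, $\Phi=-W$ and $\delta^-=2W$.
4. Start a stage: set $x=\mathrm{Descend}(p,10s)$ and $\delta=\sqrt s$.
5. Put $r=\sqrt{8(\delta^-+\delta)/\lambda}$ and $Q=\{\psi\le\Phi+\delta\}\cap B(p,r)$. Run $\mathrm{Test}(x,Q,s)$.
6. If it rejects, set $x=x'$. Return $x$ if $\Phi+\delta\ge12W$. Otherwise double $\delta$ and go to line 5.
7. If it accepts and $\delta=\sqrt s$, set $x=y+2\sqrt s\,\nabla\psi(y)/\|\nabla\psi(y)\|$ and go to line 5.
8. If it accepts and $\delta>\sqrt s$, set $p=y$ and $\delta^-=\delta$, add $\delta/2$ to $\Phi$, and go to line 4.

---

**Lemma 3.** Suppose that the calls to Descend meet their specification. Then Algorithm 1 has at most $14\ell^{-2}(R/s)^\nu$ stages. Outside those calls, it uses $\tilde{\mathcal O}(VR^\nu)$ queries and stays within $\mathcal O(\ell R)$ of $x_0$. With probability at least $1/2$, it halts or returns $x$ with $F(x)<\min_{B(x_0,R)}F$.

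*Proof.* By (3) and $R>8\ell^9$, we have $\sqrt s\le W$. Also $\lambda W=1/n$.

*The initial wall.* Let $x^\circ$ minimize $F$ on $B(x_0,R)$, and let $u_j$ be the normalized gradient at $v_j$. By (2), $\langle u_j,v_j-x^\circ\rangle\ge0$. The vector $g_j/\|\hat g_j\|$ has conditional mean $\rho_ju_j$ with $\rho_j\ge2/3$, and its second moment is at most 4. Telescoping $\|v_j-x^\circ\|^2$, with all terms after a halt set to zero, gives

$$\frac23\cdot\frac1n\sum_j\mathrm E\langle u_j,v_j-x^\circ\rangle\le\frac{R^2}{2nW}+2W=\frac52W.$$

So with probability at least $1/2$, the method halts or the normalized gradient $u$ at $p_0$ satisfies $\langle u,p_0-x^\circ\rangle\le8W$. Since $\|\hat u-u\|\le1/\sqrt n$, the latter event implies

$$\psi(x^\circ)\le8W+2W+2W=12W.\tag{7}$$

Regardless of this event, (2) gives, for $w\in K_{F(p_0)}$,

$$\psi(w)\ge-\|w-p_0\|/\sqrt n+\tfrac\lambda2\|w-p_0\|^2\ge-W/2.\tag{8}$$

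*The invariant.* We claim that each stage starts with a level $c$ such that

$$F(p)\le c+s,\quad\psi(p)\le\Phi+\tfrac{\delta^-}2,\quad\psi>\Phi\text{ on }K_c,\quad\psi\ge\Phi-\tfrac{\delta^-}2\text{ on }K_{c+s}.\tag{9}$$

By (8), this holds initially with $c=F(p_0)-s$. After line 4, $F(x)\le c-9s$.

Let $w\in K_{c+s}$ satisfy $\psi(w)\le\Phi+\delta$. The midpoint of $p$ and $w$ lies in $K_{c+s}$, so

$$\Phi-\frac{\delta^-}2\le\frac{\psi(p)+\psi(w)}2-\frac\lambda8\|p-w\|^2.$$

Hence $\|p-w\|\le r$ and $w\in Q$. A rejection therefore proves that

$$\psi>\Phi+\delta\quad\text{on }K_{F(x')}.\tag{10}$$

In line 7, we have $y\in K_c$ and thus $\psi(y)>-W$. It follows that $\|\nabla\psi(y)\|^2=1+2\lambda\psi(y)\ge1-2/n$. With $e=\nabla\psi(y)/\|\nabla\psi(y)\|$, we get $\psi(y-2\sqrt s\,e)\le\psi(y)-\sqrt s\le\Phi$. By (9), $F(y-2\sqrt s\,e)>c$. Smoothness now gives

$$F(y+2\sqrt s\,e)\le2F(y)-c+4s.$$

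So line 7 replaces $D=c-F(x)\ge9s$ by at least $2D-6s\ge4D/3$. Each stage therefore makes $\mathcal O(\ell)$ tests and maintains $F(x)\le c-9s$.

In line 8, the preceding test was a rejection with parameter $\delta/2$. By (10), the invariant holds in the next stage with level $F(x)$. If the procedure returns and (7) holds, then (10) shows that $F(x^\circ)>F(x)$.

*Cost.* Each completed stage raises $\Phi$ by $\delta/2\ge\sqrt s$, and $\Phi$ stays in $[-W,12W)$. By (3), the number of stages satisfies

$$K\le14W/\sqrt s\le14\ell^{-2}(R/s)^\nu.$$

Let $r_k$ be the largest radius in stage $k$. The final values of $\delta$ sum to $\mathcal O(W)$, so $\sum_kr_k^2=\mathcal O(W/\lambda)=\mathcal O(R^2)$.

We have $r_k\ge s$, because $R\ge s^{3/2}$. Each rejection increases $\|x-p\|$ by at most $2r_k$, so $\|x-p\|=\mathcal O(\ell r_k)$ throughout stage $k$. Every $p$ lies in $K_{F(p_0)}$ and has $\psi(p)=\mathcal O(W)$. Thus (8) gives $\|p-p_0\|=\mathcal O(R)$.

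Lines 2 and 3 cost $\tilde{\mathcal O}(Vn)$. By Lemma 2 and the Cauchy–Schwarz inequality, the tests cost

$$\tilde{\mathcal O}\big(K+R\sqrt{K/s}\big)=\tilde{\mathcal O}(R^{4/5})\ \text{(exact)},\qquad\tilde{\mathcal O}\big(K+VR^2/s^2\big)=\tilde{\mathcal O}(VR^\nu)\ \text{(noisy)}.$$

This proves the lemma. ∎

Once we have a point below the minimum over a ball, Pull approximately minimizes $F$ over any ball contained in it. Algorithm 2 uses this to find either a large decrease or a small gradient.

---

**Algorithm 2** $\mathrm{Descend}(x_0,S)$

1. If $S\le\ell^9$, start from $w=x_0$, take $\lceil8S\rceil$ steps $w\leftarrow w-\hat g/(2\|\hat g\|)$ with $\hat g=\mathrm{Check}(w)$, and return $w$.
2. Otherwise put $R=8S$ and repeat lines 3–5 up to $\ell$ times. If no trial returns or halts, halt with failure.
3. Compute $x_1=\mathrm{Undercut}(x_0,R)$ and $y=\mathrm{Pull}(x_1,B(x_0,R),S/2)$. Estimate $F(x_0)-F(y)$ to accuracy $S/4$. Return $y$ if the estimate is at least $5S/4$.
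4. Set $p=x_0$, $r=R$ and $\beta=1/4$. While $r>1/4$:
   - put $\zeta=r/(32\ell)$ and compute $y=\mathrm{Pull}(x_1,B(p,r/2),\zeta)$;
   - estimate $F(p)-F(y)$ to accuracy $\zeta$, and set $p=y$ if the estimate exceeds $\beta r/2$;
   - halve $r$ and add $1/(8\ell)$ to $\beta$.
5. Run $\mathrm{Check}(p)$.

---

**Lemma 4.** Algorithm 2 meets its specification. A given call exhausts its trials with probability at most $2^{-\ell}$.

*Proof.* Each step in line 1 has length $1/2$ and decreases $F$ by at least $1/8$. A point returned in line 3 also meets the specification. By Lemma 3, it remains to show that a trial with $F(x_1)<\min_{B(x_0,R)}F$ returns or halts.

If line 3 does not return, then $F(x_0)-\min_{B(x_0,R)}F\le2S=R/4$. Line 4 maintains

$$B(p,r)\subseteq B(x_0,R),\qquad F(p)-\min_{B(p,r)}F\le\beta r.$$

Indeed, if $p$ is kept, its gap over $B(p,r/2)$ is at most $\beta r/2+2\zeta$. If $p$ is replaced, the gap of $y$ over $B(y,r/2)\subseteq B(p,r)$ is at most $\beta r/2+\zeta$.

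There are at most $\ell$ halvings, so finally $\beta\le3/8$. Smoothness gives $\|\nabla F(p)\|\le\beta+r/2\le1/2$, and line 5 halts. ∎

Under Assumption 1(a), S-PBD calls $\mathrm{Descend}(w_0,2\kappa)$. Under Assumption 1(b), it calls $\mathrm{Undercut}(w_0,\kappa)$ up to $\ell$ times. We state the result in the original scaling.

**Theorem 1.** Under Assumption 1, S-PBD outputs an $\epsilon$-stationary point with probability at least $0.99$. In every dimension, it uses

$$\tilde{\mathcal O}\big(\kappa^{4/5}\big)\ \text{exact queries},\qquad\text{or}\qquad\tilde{\mathcal O}\Big(\Big(\frac{\sigma^2}{\epsilon^2}+\kappa\Big)\kappa^{(\sqrt{17}-1)/4}\Big)\ \text{noisy queries}.$$

*Proof.* Recursive calls have parameter $10s\le S/2$. The distance bounds in Lemma 3 therefore sum geometrically, which justifies our convention on magnitudes.

Let $T(S)$ be the worst-case cost of Descend. By Lemma 1, each Pull and each estimate in Algorithm 2 costs $\tilde{\mathcal O}(V+S^{2/3})$. Hence, for $S>\ell^9$,

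$$T(S)\le\frac{14}\ell\Big(\frac{8S}s\Big)^\nu T(10s)+\ell^{\mathcal O(1)}VS^\nu.$$

If $T(10s)\le AV(10s)^\nu$, the first term is at most $1120AVS^\nu/\ell\le AVS^\nu/2$. Line 1 costs $\ell^{\mathcal O(1)}V$. Induction gives $T(S)\le AVS^\nu$ with $A=\ell^{\mathcal O(1)}$, and a bound of the same order follows for Undercut.

The number of estimates and subroutine calls obeys the same recursion with $V=1$. So the probability of any fault or exhausted call is $\tilde{\mathcal O}(\kappa)2^{-\ell}$.

In case (a), $F$ cannot decrease by $2\kappa$, so the method must halt. In case (b), no point is better than the minimizer in $B(w_0,\kappa)$, so each call halts with probability at least $1/2$. ∎

## 5 Lower bound

### 5.1 Construction

We define the hard function through convex sets that shrink as a time $t$ increases. They force the coordinates to become positive one after another. Older coordinates must move slowly, since otherwise the gradient would be small. To retain quasi-convexity after smoothing, all tight constraints will move with speed at least of order $s^{-1/2}$ whenever one of them slows down on a time scale $s$. Extra terms, called locks, supply this speed. Identity (3) is exactly what keeps their sum small.

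In this section, $c$ and $C$ denote positive absolute constants. Let $b=1/\nu$, let $n$ be a large power of 256, and put $\varrho=n^3$. Let $U=(u_1,\dots,u_n)$ have orthonormal columns in $\mathbb R^d$, with $d>n$, and write $y_i=\langle u_i,y\rangle$.

Arrange $1,\dots,n$ as the leaves of a complete 256-ary tree with root $T$. We identify a node with its set of leaves and write $B^+$ for the parent of $B$. Internal nodes are called *blocks*. Define

$$s_B=|B|^b,\qquad r_B=|B|^{b-1/2},\qquad P_B=r_B^{1/\theta},\qquad\gamma_B=s_B/P_B.$$

Thus $\gamma_B=|B|^{1/8}$ in the exact model and $\gamma_B=1$ in the noisy model. In both,

$$P_B\ge r_B,\qquad P_B/|B|\ge\gamma_B,\qquad\sqrt{s_B}/P_B\le|B|^{-1/2}.$$

Passing to the parent multiplies $r$ by a factor in $[64,100]$, $P$ by at least 512, $s$ by at least 1024, and $\gamma$ by at most 2.

Each node has a time window $[t_B,t_B+s_B]$ and a local time $\tau_B=(t-t_B)/s_B$. Put $t_T=0$. The children of $S$ get consecutive windows from left to right, starting at $\tau_S=3/8$. These windows end by $\tau_S=5/8$.

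Fix two nondecreasing functions.

- $\rho$ is smooth, equals 0 on $(-\infty,3/4]$, and equals 5 on $[7/8,\infty)$.
- $\Theta$ equals $-\infty$ on $(-\infty,0]$ and is smooth on $(0,\infty)$. It equals $-1/\tau$ on $(0,1/8]$ and 8 on $[7/8,\infty)$. On $[3/8,5/8]$, it satisfies $\Theta\ge7$ and $\Theta'\ge1$.

Put $\omega_T=\tau_T-2$. For every other block $S$, put $\omega_S=-1/\tau_S$ if $\tau_S>0$, and $\omega_S=-\infty$ otherwise. For $i$ in a child $A$ of $S$, let

$$\phi_i^S(t)=r_S\big(\rho(\tau_A)+\omega_S\big).$$

With a small constant $c_0>0$, the *lock* of a non-root block $B$ is

$$\Lambda_B(y,t)=c_0\sqrt{s_B}\,\Big[\Theta(\tau_B)-\min_{i\in B}\Big(\frac{y_i}{P_B}+\frac{i-\min B}{|B|}\Big)\Big]_+.$$

We call $B$ *live* if the expression in brackets is nonnegative. Finally, define

$$G_S(y,t)=\Big(\sum_{i\in S}[\phi_i^S(t)-y_i]_+^2\Big)^{1/2}+\sum_{B\subsetneq S}\Lambda_B(y,t)-r_S,$$

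$$G(y,t)=\max\Big\{\max_SG_S(y,t),\ \|y\|+t-\varrho\Big\},$$

where $S$ and $B$ range over blocks. The function $G$ is continuous, convex in $y$, and nondecreasing in $t$.

**Lemma 5.** If $G(y,t)\le0$, then for every non-root node $A$ and every $i\in A$,

$$\tau_A\ge0\ \Rightarrow\ y_i\ge-4r_{A^+},\qquad\tau_A\ge7/8\ \Rightarrow\ y_i\ge r_{A^+}.\tag{11}$$

Whenever (11) holds, at most $256m^{1/\theta-1}$ blocks of size $m$ are live, and $\sum_{B\subsetneq S}\Lambda_B\le r_S/2$ for every block $S$.

*Proof.* With $S=A^+$, we have $y_i\ge\phi_i^S-r_S$. Also, $\tau_A\ge0$ implies $\omega_S\ge-8/3$. This gives (11).

A live block $B$ of size $m$ has a coordinate $y_i\le8P_B$. Let $M$ be the least power of 256 with $M\ge m^{1/\theta}$. If $M\ge n$, the count is immediate. Otherwise the ancestor $A$ of size $M$ has $r_A\ge P_B$, so (11) forces $0<\tau_A<7/8$. At most one node of size $M$ has this property. Hence at most $M/m$ blocks of size $m$ are live.

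By (11), $\Lambda_B\le408c_0\sqrt{s_B}$. Summing over powers $m$ of 256 gives

$$\sum_{B\subsetneq S}\Lambda_B\le Cc_0\sum_mm^{b/2-1}\min\{|S|,m^{1/\theta}\}\le Cc_0|S|^{1+(b/2-1)\theta}=Cc_0r_S.$$

The second inequality holds because the terms decay geometrically on both sides of $m=|S|^\theta$. The equality is (3). Now choose $c_0$ small. ∎

### 5.2 Smoothness and quasi-convexity

Fix $(y,t)$ with $G(y,t)=0$. Terms belonging to blocks with $\tau_B\le0$ vanish near this point. Locally, $G$ is therefore the maximum of a compact family of smooth *pieces* $h(t)-\langle a,y\rangle$.

The maximizing pieces have a simple form. If $G_S=0$, then Lemma 5 shows that the first term of $G_S$ is positive. A maximizing piece of $G_S$ has

$$a=e_S+c_0\sum_{B\subsetneq S}\frac{\sqrt{s_B}}{P_B}q_B.\tag{12}$$

Here $e_S$ is the unit vector with coordinates proportional to $[\phi_i^S-y_i]_+$. Each $q_B$ has nonnegative coordinates of sum at most 1 and is supported on the indices attaining the minimum in $\Lambda_B$. It vanishes unless $B$ is live, and its coordinates sum to 1 if $\Lambda_B>0$. A piece of $\|y\|+t-\varrho$ has $\|a\|\le1$ and $h(t)=t-\varrho$.

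A *support pair* $(a,h)$ is a convex combination of maximizing pieces.

Call a block $B$ *engaged* if it is the root, if $G_B=0$, or if it is live with $\tau_B<7/8$. By (11), an engaged non-root block satisfies $1/400\le\tau_B<7/8$. It also has a coordinate $y_i\le8P_B$. Disjoint blocks have disjoint open windows, so the engaged blocks are nested. Let $E$ be the smallest one.

**Lemma 6.** Every support pair satisfies

$$\|a\|\le C,\qquad c/\sqrt{s_E}\le h'(t)\le C,\qquad|h''(t)|\le Ch'(t)/s_E.$$

If $t\le3s_T$, then also $\|a\|\ge c/\sqrt{\log n}$.

*Proof.* The first three bounds are preserved by convex combinations and are clear for pieces of $\|y\|+t-\varrho$. Consider a maximizing piece of $G_S$.

Blocks of equal size are disjoint. By Lemma 5, those of size $m$ contribute to (12) a vector of squared norm at most $Cm^{1/\theta-2}$. Since $\theta>1/2$, we get $\|a\|\le C$.

Because $S$ is engaged,

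$$c|S|^{-1/2}\le\dot\phi_i^S\le C|S|^{-1/2},\qquad|\ddot\phi_i^S|\le C\dot\phi_i^S/s_S.$$

The first term of $G_S$ thus contributes between $c/\sqrt{s_S}$ and $C$ to $h'$. Its contribution to $|h''|$ is at most $Ch'/s_S$. A lock contributes to these derivatives only if its block $B$ is engaged. It then adds between 0 and $Cs_B^{-1/2}$ to $h'$, and at most $Cs_B^{-3/2}$ to $|h''|$. Consequently $h'\le C$ and $|h''|\le Ch'/s_E+Cs_E^{-3/2}$.

It remains to bound $h'$ from below. If $S$ is $E$ or $E^+$, the first term of $G_S$ suffices. Otherwise $E^+\subsetneq S$ and $\tau_{E^+}\in[3/8,5/8]$. Some $i\in E$ has $y_i\le8P_E$, so the minimum in $\Lambda_{E^+}$ is less than 2. This lock is therefore positive and contributes at least $c_0/\sqrt{s_{E^+}}$ to $h'$. The first three bounds follow.

For the last bound, write $a=\bar a-\lambda y/\|y\|$, where $\lambda$ is the weight of $\|y\|+t-\varrho$. Let $\lambda_S$ be the weight of $G_S$. There are $\mathcal O(\log n)$ nonzero weights, and they sum to 1. All vectors in (12) have nonnegative coordinates, so $\|\bar a\|^2\ge\sum_S\lambda_S^2$.

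On the support of $\bar a$, we have $y_i\le8P_T$. Hence $\langle\bar a,y\rangle\le Cn^2$. If $\lambda>0$, then $\|y\|=\varrho-t\ge n^3/2$. Therefore

$$\|a\|^2\ge\sum_S\lambda_S^2+\lambda^2-C/n\ge c/\log n.$$

This proves the lemma. ∎

The function $G(y,\cdot)$ is negative near $-\infty$ and positive beyond $\varrho$. By Lemma 6, it has a unique zero, which we denote by $-f(y)$. Uniqueness implies that $f$ is continuous. For a sufficiently small absolute constant $\mu>0$, put

$$H(x)=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2\mu}\Big\},\qquad F_U=\Gamma\circ H.\tag{13}$$

Here $\Gamma$ is a $C^2$ function that equals the identity on $[-s_T,\infty)$ and is constant on $(-\infty,-2s_T]$. In between, it satisfies $0<\Gamma'\le1$ and $|\Gamma''|\le C/s_T$.

**Lemma 7.** $F_U$ is quasi-convex and $(C/\mu)$-smooth. It satisfies $F_U(0)-\min F_U\le2s_T$ and has a minimizer of norm $5s_T$. Moreover, $\|\nabla H(x)\|\ge c/\sqrt{\log n}$ whenever $H(x)\ge-2s_T$.

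*Proof.* Let $(a,h)$ be a support pair at $(y,t)$, with $t=-f(y)$, and put $g=-a/h'(t)$. For $y'$ near $y$, we have $f(y')\ge-h^{-1}(\langle a,y'\rangle)$. Taylor's formula and Lemma 6 give, for all sufficiently small $z$,

$$f(y+z)\ge f(y)+\langle g,z\rangle-\frac C{s_E}\langle g,z\rangle^2,\qquad\|g\|^2\le Cs_E.\tag{14}$$

A continuous function with a local affine support at every point is convex. Hence $f+C\|\cdot\|^2$ is convex.

For small $\mu$, the standard properties of the Moreau envelope of such a function apply [19]. The minimizer $y$ in (13) is unique, 2-Lipschitz in $x$ and continuous in $\mu$. Furthermore, $\nabla H(x)=(x-y)/\mu$.

The pair $(y,t)$ minimizes $-t+\|x-y\|^2/(2\mu)$ subject to $G\le0$. John's multiplier rule for compact families of constraints [20] provides a vanishing, nontrivial, nonnegative combination of the gradients of the objective and of finitely many maximizing pieces. Since $h'>0$, the objective has positive weight. So for some support pair,

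$$\nabla H(x)=\frac{x-y}\mu=-\frac a{h'(t)}=g.\tag{15}$$

Let $y+z$ be the minimizer for $x+\xi$, with $\xi$ small. By (14),

$$H(x+\xi)-H(x)\ge\langle g,\xi\rangle-\frac C{s_E}\langle g,z\rangle^2+\frac{\|\xi-z\|^2}{2\mu}\ge\langle g,\xi\rangle-2C\langle g,\xi\rangle^2.$$

The last step uses $\langle g,z\rangle^2\le2\langle g,\xi\rangle^2+2\|g\|^2\|\xi-z\|^2$ and the smallness of $\mu$. Thus $e^{8CH}$ has a local affine support everywhere and is convex. It follows that $H$ and $F_U$ are quasi-convex. Since $\|\nabla H\|^2\le Cs_T$, the function $F_U$ is $(C/\mu)$-smooth.

We have $G(0,0)\le0$, so $H(0)\le0$. At $t=2s_T$, the point $y^*=5r_T\sum_iu_i$ satisfies (11), and the first term of every $G_S$ vanishes. Lemma 5 gives $G(y^*,2s_T)\le0$. So $H(y^*)\le-2s_T$, and $y^*$ is a minimizer of $F_U$ with norm $5s_T$.

Finally, $H(x)\ge-2s_T$ implies $t=-H(x)+\mu\|g\|^2/2\le3s_T$. Lemma 6 and (15) give the gradient bound. ∎

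### 5.3 Information revealed by a query

Call $x$ *$j$-good* for $U$ if $|x_i|\le\|x\|/\varrho^2$ for all $i>j$.

**Lemma 8.** Let $j<n$ be even, and let $x$ be $j$-good for $U$.

(i) $H(x)>-s_T$. In particular, $\|\nabla F_U(x)\|\ge c/\sqrt{\log n}$.

(ii) If $U'$ has the same first $j+1$ columns and $x$ is $j$-good for $U'$, then $F_U$ and $F_{U'}$ have the same value and gradient at $x$.

(iii) In the noisy model, there is a vector $\hat g_j(x)$, determined by $x,u_1,\dots,u_j$, with $\|\nabla F_U(x)-\hat g_j(x)\|\le C/\mu$.

*Proof.* Put $k=j+1$. Since $k$ is odd, the leaves $k$ and $k+1$ are siblings. Let $t^*<s_T$ be the time at which $\tau_{\{k\}}=7/8$.

Let $y$ minimize (13), put $t=-f(y)$, and suppose for now that $t\le t^*$. By (15),

$$y=\beta(x+\pi),\qquad0<\beta\le1,\qquad\pi=\mu\bar a/h'(t),$$

and all $\pi_i$ are nonnegative. Since $\|y\|\le\varrho-t$ and $\|x-y\|\le\varrho$, we also have $\|x\|\le2\varrho-t$.

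*Case $t\le0$.* Only the root has nonvanishing terms. For $i>j$,

$$\phi_i^T=t/\sqrt n-2r_T<-(2\varrho-t)/\varrho^2\le y_i.$$

Thus $\pi_i=0$ for $i>j$, and none of these coordinates appears in any $G_S$ near $(y,t)$.

*Case $0<t\le t^*$.* Now $|x_i|\le\delta:=2/\varrho$ and $y_i\ge-\delta$ for $i\ge k$. Blocks containing $k$ have local time at most $5/8$, and nodes entirely to the right of $k$ have negative local time. Hence $\phi_i^S\le-r_S<-\delta$ for $i\ge k$, except possibly when $i=k$ and $S=\{k\}^+$.

If that exceptional term contributes to $\bar a$, then $|E|=256$ and $h'\ge c$. Every other contribution to $\bar a_k$ comes from the lock of an engaged block. These contributions sum to at most $C\sqrt{s_E}/P_E$. By Lemma 6, $\pi_k\le C\mu\gamma_E$. Therefore

$$y_k+\delta\le2\delta+C\mu\gamma_E<\gamma_E/2.\tag{16}$$

Let $B\ni k$ be a non-root block with $\gamma_B\ge\gamma_E/2$. Since $P_B/|B|\ge\gamma_B$, (16) shows that the term of index $k$ in $\Lambda_B$ is strictly smaller than every term of index $i>k$. This applies to all engaged non-root blocks containing $k$. Hence $\pi_i=0$ and $|y_i|\le\delta$ for $i>k$.

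Now let $A\ni k$ be any non-root node with $\tau_A>0$. Its parent contains $k+1$ and has local time in $[3/8,5/8]$. Since $|y_{k+1}|\le\delta$, the parent is the root or is live. So $E\subseteq A^+$ and $\gamma_A\ge\gamma_E/2$. This has two consequences.

First, the strict comparison above holds for every lock that has started and contains $k$. So no coordinate $i>k$ appears in any $G_S$ near $(y,t)$. This remains true if those coordinates are replaced by any values in $[-\delta,\delta]$.

Second, $t\ne t^*$. Otherwise $A=\{k\}$ gives $|E|=256$, and (16) yields $y_k<1$, contradicting (11).

*Proof of (i).* These arguments apply with any $\mu'\in(0,\mu]$ in place of $\mu$. The resulting time is continuous in $\mu'$ and never equals $t^*$. As $\mu'\to0$, it tends to $-f(x)$. We have $G(x,t^*)>0$, because either $\|x\|>\varrho$ or $x_k$ violates (11). Hence $-f(x)<t^*$, and so $t<t^*$ for $\mu'=\mu$ as well. Thus $H(x)\ge-t>-s_T$.

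*Proof of (ii).* For $i>k$, the coordinates of $y$ with respect to $U'$ are $\beta\langle u_i',x\rangle$. They obey the same bounds as those with respect to $U$. The two versions of $G$ therefore agree near $(y,t)$. So $y$ is a local minimizer of (13) for $U'$, and by convexity it is the global one. When $t\le0$, it suffices that the first $j$ columns agree.

*Proof of (iii).* Complete $u_1,\dots,u_j$ to a matrix $U'$ by orthonormal columns orthogonal to $x$. Let $\hat g_j(x)$ be the projection of $\nabla F_{U'}(x)$ onto $\operatorname{span}(u_1,\dots,u_j)$. By rotational symmetry, it does not depend on the completion.

Since $h'\ge\lambda$ and $\gamma_E=1$, the component of $\nabla F_U(x)$ orthogonal to this span has norm at most $1+\pi_k/\mu\le C$. If $t\le0$, the component in the span equals $\hat g_j(x)$.

If $t>0$, choose an orthogonal map $O$ with $OU'=U$ that sends $x-\sum_{i\le j}x_iu_i$ into the direction of $x-\sum_{i\le n}x_iu_i$ (any admissible direction if that vector is zero). Then $\|Ox-x\|\le2\sqrt n\,\delta\le1$. Moreover, $\hat g_j(x)$ is the projection of $\nabla F_U(Ox)$ onto the same span. Smoothness completes the proof. ∎

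**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $L,\epsilon>0$, $\sigma\ge0$ and $\kappa\ge1/c$, and let $d$ be sufficiently large in terms of $\kappa$ and $\sigma/\epsilon$. Consider any randomized algorithm that makes at most

$$c\Big(\frac\kappa{\log\kappa}\Big)^{4/5}\ \text{exact queries},\qquad\text{or}\qquad\frac{c\,\sigma^2}{\epsilon^2\log\kappa}\Big(\frac\kappa{\log\kappa}\Big)^{(\sqrt{17}-1)/4}\ \text{noisy queries}.$$

There is an instance satisfying both Assumption 1(a) and Assumption 1(b), with this $\kappa$, on which the algorithm outputs an $\epsilon$-stationary point with probability at most $1/10$.

*Proof.* Take $w_0=0$ and draw $U$ uniformly. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $p$. In the exact model, take $p=1$.

In the noisy model, let $j(x)$ be the least even $j$ for which $x$ is $j$-good. If $j(x)=n$, the oracle returns $\nabla F_U(x)$. Otherwise it answers the $l$-th query $x$ by

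$$\hat g_{j(x)}(x)+\frac{\xi_l}p\big(\nabla F_U(x)-\hat g_{j(x)}(x)\big).$$

This answer is unbiased. Since $\mu$ is an absolute constant, Lemma 8(iii) bounds its variance by $C(1/p-1)$.

Consider $N\le n/(40p)$ queries, and regard the output as query $N+1$. Put $j_l=2\sum_{i<l}\xi_i$. By Markov's inequality, $j_{N+1}<n$ with probability at least $0.95$. Condition on such a sequence and on the randomness of the algorithm.

By Lemma 8(ii) and (iii), the answer to a $j_l$-good $l$-th query is determined by that query and $u_1,\dots,u_{j_{l+1}}$. By induction, as long as all earlier queries were good in this sense, the $l$-th query equals a fixed function of $u_1,\dots,u_{j_l}$.

Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Chebyshev's inequality and a union bound, the probability that some query is not good is at most $(N+1)n\varrho^4/(d-n)$. This is below $0.05$ for large $d$.

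By Lemma 8(i), the output therefore has gradient norm greater than $\epsilon_0=c/\sqrt{\log n}$ with probability at least $0.9$. The same holds for some fixed $U$.

Finally, rescale the function and its argument so that the smoothness constant becomes $L$ and $\epsilon_0$ becomes $\epsilon$. By Lemma 7, both parts of Assumption 1 hold if $Cn^{1/\nu}\log n\le\kappa$. The variance is at most $\sigma^2$ if $1/p=1+c\sigma^2/(\epsilon^2\log n)$. Taking $n$ to be the largest admissible power of 256 proves both bounds. ∎

## 6 Comparison with SNGD

Theorems 1 and 2 match up to logarithms in the exact model. In the noisy model, they match whenever $\sigma^2/\epsilon^2$ is at least a constant multiple of $\kappa$. This includes the regime of [1], where the problem parameters are fixed and $\epsilon$ tends to zero.

**Corollary 1.** Fix $L,\Delta,\sigma>0$. The dimension-free complexity of finding an $\epsilon$-stationary point under Assumption 1(a) is $\tilde\Theta(\epsilon^{-8/5})$ in the exact model and $\tilde\Theta(\epsilon^{-(3+\sqrt{17})/2})$ in the noisy model. Under Assumption 1(b) with fixed $R_0$, it is $\tilde\Theta(\epsilon^{-4/5})$ and $\tilde\Theta(\epsilon^{-(7+\sqrt{17})/4})$, respectively.

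*Proof.* Substitute the two definitions of $\kappa$ into Theorems 1 and 2. ∎

On quasi-convex problems, both the $\mathcal O(\epsilon^{-2})$ and the $\mathcal O(\epsilon^{-4})$ bounds can thus be improved by a polynomial factor. Theorem 2 covers SNGD and its stagewise version under every learning-rate and batch-size schedule, with or without momentum.

**Remark 1.** Our hard functions are Lipschitz, and their gradients vanish only at minimizers. They are therefore strictly-locally-quasi-convex in the sense of [3], so the lower bounds apply to that class too. The upper bounds use the convexity of all sublevel sets and are not claimed for that class.

**Remark 2.** The noisy model assumes only unbiasedness and bounded variance, which is all that the analysis in [1] uses. SPIDER-SFO [21] also needs smooth samples that can be queried at two points. It lies outside this model.

## 7 Conclusion

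We have determined, up to logarithms, the complexity of finding stationary points of smooth quasi-convex functions with exact and with stochastic gradients. In both models it lies strictly between the convex and non-convex complexities. Our method is randomized even when the oracle is exact, and we leave open whether a deterministic method can attain $\epsilon^{-8/5}$. The optimal rate in the low-noise regime $\sigma^2/\epsilon^2\ll\kappa$ is also not determined here.
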